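# Product Assignment in Flexible Multilines: The Approximability of Multistage Systems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the design of parallel flexible lines when each of $N$ products passes through $M$ stages and must be assigned to a single line. We give a randomized polynomial-time algorithm with expected approximation ratio $O(M/\log M)$. We then show that this is best possible up to the power of the logarithm, under a worst-case hypothesis on 3SAT. If, for some $\gamma>5/6$, formulas with $\nu$ clauses cannot be decided in randomized time $O(2^{\nu^\gamma})$, then there is a constant $C$ such that the optimal cost cannot even be estimated within $O(M/(\log M)^C)$ in polynomial time. This holds with free lines, equal machine costs, equal demands and two processing time values. In contrast, the exponentially large set partitioning relaxation is unconditionally within a constant factor of the optimum. A constant expected ratio is also attainable if a factor $2^{O(M)}$ is allowed in the running time.

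---

Palekar and Raman (1993) consider a facility in which products are divided among parallel lines of flexible machines. A line runs at the pace of its slowest product, and the designer pays for lines and machines. They show that the single stage problem is strongly NP-hard when demands cannot be split; with splitting it is polynomially solvable (Raman and Palekar 1993). They also find that quickly computed designs and lower bounds come within a few percent of each other on their test problems.

We ask how well lines with several stages can be designed, when the same cost rule applies at each stage. Products are then no longer ordered by speed, because different products can be slow at different stages. Judging each product by its most expensive stage restores an order, but may lose a factor of order $M$. Our main result is that, under a hypothesis on 3SAT, every polynomial-time design method and every polynomial-time lower bound must lose nearly that much in the worst case.

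The model and the theorems are stated in §1. Two representations of a line are introduced in §2. The hardness theorem is proved in §3. We analyze lower bounds in §4 and give the algorithms in §5. The remaining gaps are discussed in §6.

## 1 Introduction

We use the following notation. All data are rational, $F_1\ge0$, and the other data are positive. We assume $M\ge2$, and logarithms are to base 2.

- $\mathcal N$ = the set of products, with $|\mathcal N|=N$
- $M$ = the number of stages
- $F_1$ = the cost of opening a line
- $F_{2m}$ = the cost of a machine at stage $m$
- $p_{im}$ = the processing time of product $i$ at stage $m$
- $d_i$ = the demand of product $i$ per period, with $d(S)=\sum_{i\in S}d_i$
- $A$ = the time that one machine provides per period

A line that makes the nonempty set $S$ of products costs

$$c(S)=F_1+\sum_{m=1}^{M}F_{2m}\left\lceil \frac{d(S)\max_{i\in S}p_{im}}{A}\right\rceil .$$

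The multistage design problem is

**FMDM**

$$\text{Minimize}\quad \sum_S c(S)\,y_S \tag{1}$$

subject to

$$\sum_{S\ni i}y_S=1,\quad i\in\mathcal N \tag{2}$$

$$y_S\in\{0,1\},\quad \emptyset\ne S\subseteq\mathcal N. \tag{3}$$

Constraints (2) place each product on one line. With one stage, this would be the problem **FMD2** of Palekar and Raman. Let $Z^*$ be the optimal value, and let $LB$ be the optimal value when (3) is relaxed to $y_S\ge0$.

An algorithm *estimates $Z^*$ within $\rho$* if it returns a number in $[Z^*,\rho Z^*]$ with probability at least $2/3$. By Markov's inequality, a design method with expected ratio $\rho$ estimates $Z^*$ within $3\rho$. We use the following assumption.

**Hypothesis H($\gamma$).** *No bounded-error randomized algorithm decides 3SAT on formulas with $\nu$ clauses in time $O(2^{\nu^\gamma})$.*

The statement that H($\gamma$) holds for all $\gamma<1$ is the randomized form of the Almost-Exponential Time Hypothesis. Manurangsi (2017, revised 2026) proposed that hypothesis following the refutation of the Exponential Time Hypothesis. The algorithm in that refutation takes time $2^{n^{1-o(1)}}$ on $n$ variables and does not contradict H($\gamma$) for $\gamma<1$.

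**Theorem 1.** *Suppose that H($\gamma$) holds for some $\gamma>5/6$. Then there is a constant $C$ such that no randomized polynomial-time algorithm estimates $Z^*$ within $O(M/(\log M)^C)$.*

*If H($\gamma$) holds for all $\gamma<1$, one may take $C=14$, and the factor $2^{(\log N)^{1-\varepsilon}}$ is also excluded for every fixed $\varepsilon\in(0,1)$.*

*Both statements hold when $F_1=0$, all $F_{2m}=1$, all demands are equal, and $p_{im}\in\{1,M\}$.*

**Theorem 2.** *Every instance satisfies $LB\le Z^*\le46\,LB$.*

**Theorem 3.** *A design of expected cost $O(M/\log M)\,Z^*$ can be found in randomized polynomial time. A design of expected cost at most $94Z^*$ can be found in time $2^{O(M)}$ times a polynomial in the input length.*

Under the first assumption of Theorem 1, the best polynomial-time ratio is therefore $M/(\log M)^{\Theta(1)}$.

We know of no earlier approximability results for **FMDM**. The closest work concerns the choice of *one* group of sets with a small union, as in Minimum $k$-Union (Chlamtáč, Dinitz and Makarychev 2017) and Densest $k$-Subgraph. Manurangsi (2017) proves hardness of the latter using a graph of partial assignments, following the birthday repetition of Aaronson, Impagliazzo and Moshkovitz (2014). Chalermsook et al. (2017) sample that graph to exclude bicliques. Manurangsi, Rubinstein and Schramm (2021) exclude all small dense subgraphs, under an average-case hypothesis. We use a sampled graph of partial assignments and prove a sparsity property of this last kind from H($\gamma$).

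One good group does not make a good design, however. In a low-cost instance, nearly every product must belong to a good group, although the reduction does not know the groups. Feige and Kilian (1998) overcame the corresponding difficulty for graph coloring by using zero knowledge. We follow their idea, with a construction suited to our problem.

## 2 Problem Representation

### 2.1 Templates

Let $q_i$ be the vector with entries $q_{im}=F_{2m}p_{im}/A$, and let $F=F_1+\sum_mF_{2m}$. A *template* is a nonzero, nonnegative vector $T$ with $M$ entries. Its *weight* $|T|$ is the sum of its entries. It *admits* product $i$ if $q_i\le T$ in every coordinate.

Let $T(S)$ be the coordinatewise maximum of the vectors $q_i$, $i\in S$. Every line has a machine at every stage, and rounding adds less than one machine per stage. Hence

$$\max\{F,\ d(S)|T(S)|\}\le c(S)\le F+d(S)|T(S)|. \tag{4}$$

A *fractional design* on a finite list of templates consists of numbers $0\le x_{iT}\le y_T$ such that $\sum_Tx_{iT}=1$ for every $i$, and $x_{iT}=0$ unless $T$ admits $i$. We write

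$$Y=\sum_Ty_T,\qquad w_i=\sum_Tx_{iT}|T|,\qquad W=\sum_id_iw_i .$$

### 2.2 Features

For the hardness proof, we describe each product as a subset of $K$ *features*. The next result turns such a description into an instance whose number of stages can be far smaller than $K$.

**Proposition 1.** *Let $\mathcal N$ be a family of $N\ge1$ subsets of $\{1,\dots,K\}$, and let $L,R,M$ be positive integers with $M$ even. Put $s=\lceil\log K\rceil+2$ and $\tau=Rs+1$. An $M$-stage instance of the form specified in Theorem 1 can be constructed, in randomized time polynomial in $N,K,M,\log L$ and $\log R$, with these properties.*

*i) If there are $L$ sets of at most $R$ features each such that every product is contained in one of them, then $Z^*\le2LM$.*

*ii) If every set of at most $M$ features contains at most $N/(2LM)$ products, then $Z^*\ge LM^2/(4\tau)$ with probability at least $1-2^{-M}$.*

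PROOF: Give each feature $s$ independent, uniformly chosen stages. A product is *slow* at the stages given to its features. Set $p_{im}=M$ at these stages and $p_{im}=1$ elsewhere. Set $d_i=L$, $A=N\tau$, $F_1=0$ and $F_{2m}=1$.

In case i), partition the products among at most $L$ lines, each using at most $R$ features. Such a line has at most $Rs$ slow stages, so

$$c(S)\le M+\frac{|S|L(RsM+M)}{N\tau}=M+\frac{|S|LM}{N}.$$

The total is at most $2LM$.

In case ii), the probability that some $M$ features have all their stages inside a set of $M/2$ stages is at most

$$K^M\,2^M\,2^{-sM}\le2^{-M}.$$

Suppose this does not happen. Call a line *wide* if its products together use more than $M$ features. A wide line has more than $M/2$ slow stages. If at least half of the demand is made on wide lines, their cost is at least

$$\frac{NL}{2}\cdot\frac M2\cdot\frac{M}{N\tau}=\frac{LM^2}{4\tau}.$$

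Otherwise the other lines make at least $N/2$ products, and each makes at most $N/(2LM)$. There are then at least $LM$ lines, with at least $M$ machines each. □

## 3 Hardness of Approximation

We start from the PCP theorem of Dinur (2007), in the following form. There are constants $\varepsilon_0>0$ and $B$, and a polynomial-time map from 3SAT formulas with $\nu$ clauses to 3SAT formulas $\phi$ with $\nu'\le\nu(\log\nu)^{O(1)}$ clauses, such that each variable of $\phi$ occurs in at most $B$ clauses. If the original formula is satisfiable, so is $\phi$. Otherwise every assignment violates at least $\varepsilon_0\nu'$ clauses of $\phi$.

By padding short clauses with fresh variables and taking disjoint copies, we may assume that each clause has three distinct variables and that $\nu'\ge\nu$. This changes only the constants. Throughout this section, $\nu$ is sufficiently large.

### 3.1 A Masked Constraint System

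We first replace $\phi$ by a system $\Psi$ whose solutions can be randomized so that most small parts reveal nothing about the satisfying assignment. The construction combines additive secret sharing, as in Ishai, Sahai and Wagner (2003), with the parity equations of Tseitin (1968). The equations in this subsection are over the field with two elements.

Fix a constant $P\ge2$. Replace each variable $x$ of $\phi$ by *shares* $x^1,\dots,x^P$, whose sum represents $x$. For each of the three literals of a clause, the indicator that it is false is a sum $f^1+\dots+f^P$. Here $f^j$ is the $j$th share of its variable, with 1 added to $f^1$ if the literal is positive. Thus the clause is violated exactly when

$$\sum_{u\in\{1,\dots,P\}^3}f_1^{u_1}f_2^{u_2}f_3^{u_3}=1 .$$

For each clause, take a complete graph on the $P^3$ triples $u$, and put a new *mask* variable $e_{uv}$ on each edge. At each vertex $u$, impose the *check*

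$$\sum_{v\ne u}e_{uv}=f_1^{u_1}f_2^{u_2}f_3^{u_3}. \tag{5}$$

We use a standard fact about such equations. On a connected graph, they can be solved for the edge variables exactly when the right sides sum to zero. Necessity holds because each edge occurs twice. Sufficiency follows by eliminating the leaves of a spanning tree.

Evaluate each check by a constant-size circuit with gates of fan-in at most two, and introduce a new variable for each gate. The constraints of $\Psi$ require that every gate be correct and every circuit accept. Each constraint involves at most three variables. Let $n=\Theta(\nu')$ be the number of variables of $\Psi$.

From now on, a *literal* is one of the $2n$ pairs consisting of a variable of $\Psi$ and a bit. A partial assignment is a set of literals with no complementary pair. A *conflict* is either a complementary pair, or an assignment to the variables of one constraint that violates it. A set of literals is *valid* if it contains no conflict.

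**Lemma 1.** *There is a constant $c_0>0$ such that, if $\phi$ is unsatisfiable, every set of $n$ literals contains at least $c_0n$ pairwise disjoint conflicts.*

PROOF: Remove a maximal family of disjoint conflicts, say $\zeta$ of them. What remains is a valid partial assignment that leaves at most $3\zeta$ variables unassigned. Complete it arbitrarily.

The sums of the shares violate at least $\varepsilon_0\nu'$ clauses. For each such clause, some check (5) fails, so some constraint in its circuit is violated. By validity, that constraint includes a variable that was unassigned. Each variable occurs in the circuits of at most $B$ clauses. Therefore $3\zeta B\ge\varepsilon_0\nu'$. □

Give each variable of $\Psi$ an *owner*, namely one check whose circuit contains it. Call a partial assignment $X$ *safe* if, for every variable $x$ of $\phi$, it assigns fewer than $P$ variables owned by checks of clauses containing $x$.

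For safe $X$, let $\mathcal O$ be the set of owners of its variables. Consider the following local experiment. Choose uniformly an assignment of the shares and masks read by $\mathcal O$ that satisfies all checks in $\mathcal O$, and evaluate the gates of these checks. Let $\pi(X)$ be the probability that the outcome extends $X$.

**Lemma 2.** *For safe $X$, the number $\pi(X)$ is well defined and can be computed in time $2^{O(|X|)}n^{O(1)}$. If it is positive, then $\pi(X)\ge2^{-n}$ and $X$ is valid. If $\phi$ is satisfiable, there is a random solution $\sigma$ of $\Psi$ such that*

$$\Pr[X\subseteq\sigma]=\pi(X)\quad\text{for every safe }X. \tag{6}$$

PROOF: The set $\mathcal O$ omits at least one check of every clause. By the fact above, its equations can be solved for the masks whatever values the shares take. The equations are linear in the masks, so the number of solutions does not depend on the shares. The local experiment is therefore well defined, and its shares are independent uniform bits.

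We compute $\pi(X)$ by enumerating the $O(|X|)$ bits read by $\mathcal O$. There are at most $2^n$ equally likely outcomes, which gives the lower bound on a positive value. If $X$ assigns all variables of a constraint, it assigns a gate variable of that circuit. The corresponding check is then in $\mathcal O$, and every outcome satisfies the constraint. This proves validity.

Now fix a satisfying assignment of $\phi$. Choose the shares uniformly subject to their prescribed sums. Then choose the masks uniformly subject to all checks, and evaluate the gates. Call the result $\sigma$.

A check reads one share of each variable in its clause. By safety, $\mathcal O$ reads fewer than $P$ shares of any variable. The shares that it reads are thus independent and uniform under $\sigma$.

Fix all shares, and consider any values of the masks read by $\mathcal O$ that satisfy its checks. In each clause, substitute these values into the other checks. The result is a system of parity equations on a nonempty complete graph. Its right sides sum to zero, because the clause is satisfied. Hence the chosen values extend to a full solution.

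The projection of a uniform point of an affine space is uniform on its image. The masks read by $\mathcal O$ are therefore uniform subject to its checks, as in the local experiment. This proves (6). □

### 3.2 Construction of the Products

Fix rational constants $0<a<1/6$ and $0<\beta<1-6a$. Let $\alpha$ be the power of two in $(n^{-a}/2,\,n^{-a}]$, and put $M=2^{\lceil n^\beta\rceil}$. We use either of two settings.

*Setting I* (which requires $\beta<a$): $\quad r=\log M,\quad t=8n,\quad \omega=1-a+\beta$.

*Setting II:* $\quad r=5,\quad t=\lceil\sqrt M\rceil,\quad \omega=1-a$.

In both, $\omega<1$, $r\alpha n=O(n^\omega)$ and $t\ge8n$. The constant $P$ is chosen in advance so that $P(1-\omega)\ge2$. Define

$$\kappa=(1-\alpha)^n,\qquad K=\lceil t/\kappa\rceil,\qquad \lambda=c_0\alpha^3n,$$

$$b=\lceil6n/\lambda\rceil,\qquad \theta=\frac{\lambda}{96\alpha n},\qquad D=\lceil2b/\theta\rceil .$$

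Then $\lambda=\Theta(n^{1-3a})$, $b=\Theta(n^{3a})$, $D=\Theta(n^{5a})$ and $\log(K+1)\le3\alpha n$. Since $\beta<1-6a$,

$$K\kappa\le2^{\lambda/4},\qquad M^b\le2^{\lambda/4},\qquad (K+1)^{8\theta}\le2^{\lambda/4}. \tag{7}$$

We also have

$$\left(\frac{t}{2rD}\right)^r\ge16n^2M^2. \tag{8}$$

Indeed, in Setting I the base tends to infinity, so the left side exceeds $8^r=M^3$. In Setting II the left side is at least $M^{5/2}/n^{O(1)}$.

Algorithm **BuildProducts**

*Step 1: Features.* Draw independent partial assignments $X_1,\dots,X_K$. In each, every variable is independently set to 0 with probability $\alpha$, set to 1 with probability $\alpha$, and otherwise left unassigned. The features are the indices $1,\dots,K$.

*Step 2: Candidates.* For each set $I$ of $r$ features, let $X_I=\bigcup_{k\in I}X_k$. Call $I$ a *candidate* if $X_I$ is a safe partial assignment, $|X_I|\le4r\alpha n$, and $\pi(X_I)>0$.

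*Step 3: Products.* For $h=0,\dots,n$, let $\mathcal N_h$ be the set of candidates with $2^{-h}\le\pi(X_I)<2^{1-h}$. Choose $h$ to maximize $2^{-h}|\mathcal N_h|$. Set $\mathcal N=\mathcal N_h$, $N=|\mathcal N|$ and $L=2^hn$.

*Step 4: Output.* If $N/L<2M^2D^r$, declare $\phi$ unsatisfiable. Otherwise apply Proposition 1 with $R=3t$.

By Lemma 2 and the bound on $K$, the running time and the output size are $2^{O(n^\omega)}$.

Put $\delta=\alpha/(1-\alpha)$, so that $\alpha\le\delta\le2\alpha$. Every partial assignment $X$ satisfies

$$\Pr[X_k=X]=\alpha^{|X|}(1-2\alpha)^{n-|X|}=\kappa\,\delta^{|X|}(1-\delta)^{n-|X|}. \tag{9}$$

A *$\delta$-subset* of a set keeps each element independently with probability $\delta$. If $X$ lies in a set $Q$ of $n$ literals, the right side of (9) is $\kappa$ times the probability that a $\delta$-subset of $Q$ equals $X$.

### 3.3 Satisfiable Formulas

**Proposition 2.** *If $\phi$ is satisfiable, then with probability $1-o(1)$ the algorithm outputs an instance with $Z^*\le2LM$.*

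PROOF: For a full assignment $\sigma$, let $\mathcal K_\sigma=\{k:X_k\subseteq\sigma\}$. Its size is binomial with mean $K\kappa\in[t,t+1]$. By Chernoff's bounds,

$$t/2\le|\mathcal K_\sigma|\le3t\quad\text{for all }\sigma, \tag{10}$$

except with probability at most $2^{n+1}e^{-t/8}=o(1)$.

Fix $\sigma$ and condition on $\mathcal K_\sigma$. By (9), the sets $X_k$, $k\in\mathcal K_\sigma$, are independent $\delta$-subsets of $\sigma$. For an $r$-set $I\subseteq\mathcal K_\sigma$, each variable is therefore assigned by $X_I$ independently, with probability at most $2r\alpha=O(n^{\omega-1})$.

Call $I$ *bad* if $X_I$ is unsafe or has more than $4r\alpha n$ literals. Each variable of $\phi$ involves only a constant number of variables of $\Psi$ in the definition of safety. So $X_I$ is unsafe with probability $O(n\cdot n^{(\omega-1)P})=O(1/n)$. It is too large with probability $o(1)$, again by Chernoff's bound. The expected fraction of bad $r$-sets in $\mathcal K_\sigma$ is thus $o(1)$, uniformly in $\sigma$. (We take this fraction to be zero if $|\mathcal K_\sigma|<r$.)

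Now let $\sigma$ have the distribution of Lemma 2. By Markov's inequality, with probability $1-o(1)$ over Step 1, the bad fraction averaged over $\sigma$ is at most $1/2$. Fix an outcome of Step 1 for which this and (10) hold.

For $\sigma$ in the support, the $r$-subsets of $\mathcal K_\sigma$ that are not bad are candidates. By (6),

$$\sum_{I\text{ a candidate}}\pi(X_I)=\mathbb E_\sigma\bigl[\text{number of candidates inside }\mathcal K_\sigma\bigr]\ge\frac12\left(\frac t{2r}\right)^r.$$

By the choice of $h$, the left side is at most $2(n+1)2^{-h}N\le4n^2N/L$. Together with (8), this gives $N/L\ge2M^2D^r$. Step 4 therefore outputs an instance.

Finally, draw $L$ independent copies of $\sigma$. By (6), a given product lies in none of the corresponding sets $\mathcal K_\sigma$ with probability at most $(1-2^{-h})^L\le e^{-n}$. Since $N\le K^r<2^n$, some choice covers every product. By (10), Proposition 1(i) applies. □

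### 3.4 Unsatisfiable Formulas

Let $\mathcal G$ be the graph on the features $k$ for which $X_k$ is valid. Two distinct features are adjacent if their partial assignments do not contradict each other. By Lemma 2, every product is an $r$-clique of $\mathcal G$.

**Lemma 3.** *If $\phi$ is unsatisfiable, then with probability $1-o(1)$ every nonempty subgraph of $\mathcal G$ with at most $M$ vertices has a vertex of degree less than $D$.*

PROOF: By Lemma 1, a $\delta$-subset of any set of $n$ literals is valid with probability at most $(1-\delta^3)^{c_0n}\le2^{-\lambda}$. Hence (9) gives

$$\Pr[X_k\text{ is valid and }X_k\subseteq Q]\le\kappa2^{-\lambda}\quad\text{whenever }|Q|\le n. \tag{11}$$

By (7), the probability that some set of $n$ literals contains $b$ valid samples is at most

$$4^n(K\kappa2^{-\lambda})^b\le4^n2^{-\lambda b/2}\le2^{-n}.$$

So, with probability $1-o(1)$, the following event $\mathcal E$ occurs: the union of any $b$ valid samples has more than $n$ literals.

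Suppose that $\mathcal E$ occurs and that a set $U$ of $u\le M$ vertices induces minimum degree at least $D$. We extract a short certificate from $U$.

Choose $U_0\subseteq U$ by keeping each vertex independently with probability $\theta$. Then $|U_0|>4\theta u$ with probability at most $1/4$. Since $\theta D\ge2b$, a given vertex belongs to $U_0$ or has fewer than $b$ neighbors there with probability at most $\theta+e^{-b/4}\le1/4$. This happens to more than half of $U$ with probability at most $1/2$.

Consequently, with $v=\lceil u/2\rceil$, there are disjoint sets $U_0,U_1\subseteq U$ such that

$$|U_1|=v,\qquad |U_0|\le\min\{8\theta v,\,M\},$$

and each $k\in U_1$ has a set $J_k\subseteq U_0$ of $b$ neighbors.

Let $Q_k$ be the set of literals whose complements occur in no $X_j$ with $j\in J_k$. By $\mathcal E$ and the definition of $\mathcal G$,

$$|Q_k|<n,\quad X_k\subseteq Q_k,\quad\text{and }X_k\text{ is valid},\qquad k\in U_1. \tag{12}$$

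We now bound the unconditional probability that any such certificate exists. For given $v$, there are at most $(K+1)^{8\theta v}K^vM^{bv}$ choices of the index sets $U_0$, $U_1$ and $J_k$. Fix one choice and expose the samples indexed by $U_0$. This determines every $Q_k$, while the samples indexed by $U_1$ remain independent. By (11), the probability of (12) is at most $(\kappa2^{-\lambda})^v$.

Using (7), the total probability is at most

$$\sum_{v\ge1}\left[(K+1)^{8\theta}\,K\kappa\,M^b\,2^{-\lambda}\right]^v\le\sum_{v\ge1}2^{-\lambda v/4}=o(1).\qquad\square$$

**Proposition 3.** *If $\phi$ is unsatisfiable, then with probability $1-o(1)$ the algorithm either says so or outputs an instance with $Z^*\ge LM^2/(4\tau)$.*

PROOF: Assume the conclusion of Lemma 3. Order any set of at most $M$ vertices by repeatedly removing a vertex of degree less than $D$. Each vertex is the first member of at most $D^{r-1}$ cliques of size $r$. Thus any set of at most $M$ features contains at most $MD^r$ products. If Step 4 outputs an instance, then $MD^r\le N/(2LM)$, and Proposition 1(ii) applies. □

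### 3.5 Proof of Theorem 1

The cost bounds in Propositions 2 and 3 differ by the factor $M/(8\tau)$, where $\tau=O(tn^{1-a})$. Suppose a polynomial-time algorithm estimates $Z^*$ within a smaller factor. Run **BuildProducts**, and accept if it outputs an instance whose estimate is less than $LM^2/(4\tau)$.

This decides the original formula with error at most $1/3+o(1)$, which a constant number of repetitions reduces below $1/3$. The time is $2^{O(n^\omega)}$. As $n\le\nu(\log\nu)^{O(1)}$, this contradicts H($\gamma$) whenever $\omega<\gamma$.

For the first statement, we may assume $5/6<\gamma<1$. Use Setting I with

$$1-\gamma<a<1/6,\qquad 0<\beta<\min\{1-6a,\ a+\gamma-1\}.$$

Then $\beta<a$, $\omega<\gamma$, and $\tau=O(n^{2-a})=O((\log M)^{(2-a)/\beta})$. Any $C>(2-a)/\beta$ works.

If H($\gamma$) holds for all $\gamma<1$, take $a=1/7$ and $\beta=7/50$, for which $(2-a)/\beta<14$.

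For the bound in $N$, use Setting II with $1-\varepsilon<\beta<1-6a$. The gap is $\Omega(\sqrt M/n)$, which exceeds $2^{n^\beta/3}$. Since $\log N<n$, this exceeds $2^{(\log N)^{1-\varepsilon}}$. □

## 4 Lower Bounds on FMDM

The bound $LB$ is the multistage counterpart of the Lagrangean bound that Palekar and Raman obtain by dualizing the assignment constraints. We show that its quality does not deteriorate with $M$ or $N$.

The proof uses the filtering of Lin and Vitter (1992), followed by sampling in rounds with a doubling budget, a device familiar from min-sum covering (Bansal, Gupta and Krishnaswamy 2010). Products missed in early rounds are placed on fewer and slower lines.

**Proposition 4.** *A fractional design can be converted in randomized polynomial time into a design of expected cost at most $30FY+16W$.*

PROOF: We first assign each product a level. Call $y_T$ the mass of template $T$, and let $G(z)$ be the total mass of templates of weight at most $z$. For $k=1,\dots,\lfloor4Y\rfloor$, let $z_k$ be the least $z$ with $G(z)\ge k/4$.

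By Markov's inequality and $x_{iT}\le y_T$, the templates of weight at most $2w_i$ that admit $i$ have mass at least $1/2$. Let $k=\lfloor4G(2w_i)\rfloor$. Then $z_k\le2w_i$ and $G(2w_i)-G(z_k)<1/4$. The *level* of $i$ is $z_k$ rounded up to a power of two.

There are at most $4Y$ levels. A product $i$ of level $\mu$ satisfies $\mu\le4w_i$, and the templates of weight at most $\mu$ that admit it have mass at least $1/4$.

For each level $\mu$, let $S_\mu$ be its set of products, and put

$$V_\mu=\frac1\mu\sum_{|T|\le\mu}y_T|T|.$$

Summing a geometric series gives $\sum_\mu V_\mu\le2Y$. Also $T(S_\mu)\le4\sum_{|T|\le\mu}y_TT$ in every coordinate, so

$$|T(S_\mu)|\le4\mu V_\mu. \tag{13}$$

Treat each level separately. Let $J\ge0$ be the least integer with $2^J\ge V_\mu$; note that $J\le V_\mu$. In each round $j=0,\dots,J-1$, do the following.

1. Select each template of weight at most $\mu$ independently, with probability $\min\{1,6y_T\}$.
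2. Collect the selected templates into groups, closing a group as soon as its total weight reaches $2^j\mu$.
3. For each group, open a line for the unassigned products of $S_\mu$ that one of its templates admits.

Afterwards, put all remaining products of $S_\mu$ on one line. Empty lines are discarded.

Round $j$ opens at most $6V_\mu2^{-j}+1$ lines in expectation. The level therefore uses at most $12V_\mu+J+1\le13V_\mu+1$ lines in expectation. Over all levels, this is at most $30Y$.

A line $S$ opened in round $j$ has $|T(S)|\le2^{j+1}\mu$. An unassigned product survives a round with probability at most $e^{-6/4}<1/4$. By (13), the expected value of $|T(S)|$ for the line that receives product $i$ is at most

$$\sum_{j=0}^{J-1}4^{-j}2^{j+1}\mu+4^{-J}\cdot4\mu V_\mu\le4\mu\le16w_i.$$

The result follows from the upper bound in (4). □

PROOF OF THEOREM 2: Take an optimal solution of the relaxation. For each set $S$, list the template $T(S)$ with mass $y_S$, and assign the fraction $y_S$ of every product in $S$ to it. By (4), this fractional design has $FY\le LB$ and $W\le LB$. Proposition 4 gives $Z^*\le46\,LB$. □

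**Corollary 1.** *Under the first assumption of Theorem 1, $LB$ cannot be estimated within $O(M/(\log M)^C)$ in randomized polynomial time. Nor can any polynomial-time lower bound on $Z^*$ always be within that factor of $Z^*$.*

PROOF: Either procedure, after rescaling its output, would estimate $Z^*$ within $O(M/(\log M)^C)$. In the first case this uses Theorem 2. □

## 5 An Approximation Algorithm

Both parts of Theorem 3 use the same method, with different lists of templates. Let $h=\lceil(\log M)/2\rceil$. Let $\mu$ range over the powers of two between $\min_i|q_i|/h$ and $2|T(\mathcal N)|$. There are polynomially many such values.

*The short list.* For each $i$ and $\mu$, let $H_i(\mu)=\{m:q_{im}>\mu\}$. If $|H_i(\mu)|\le h$, list the template that equals $h\mu$ on $H_i(\mu)$ and $\mu$ elsewhere. Identical templates are listed once.

*The long list.* For each $\mu$, list all templates of weight at most $2\mu$ whose entries are multiples of $\mu/M$. There are at most $\binom{3M}{M}\le8^M$ for each $\mu$.

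Algorithm **TemplateDesign**

*Step 1:* Generate the short list or the long list.

*Step 2:* By linear programming, find a fractional design on this list that minimizes $30FY+16W$.

*Step 3:* Convert it into a design by Proposition 4.

PROOF OF THEOREM 3: The running times follow from the sizes of the lists. By Proposition 4, it remains to exhibit a cheap fractional design on each. Consider a line $S$ of an optimal design, and write $w=|T(S)|$.

For the short list, let $\mu$ be the least power of two that is at least $w/h$. Fewer than $h$ entries of $T(S)$ exceed $\mu$. Every set $H_i(\mu)$, $i\in S$, is a subset of these coordinates. Thus the products of $S$ generate at most $2^h$ templates for this value of $\mu$.

Each product is admitted by its own template, since $q_{im}\le w\le h\mu$. Each of these templates has weight at most $(M+h^2)\mu\le2(M+h^2)w/h$. Give them mass one, and do the same for every optimal line. By (4),

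$$30FY+16W\le\left(30\cdot2^h+\frac{32(M+h^2)}h\right)Z^*=O\!\left(\frac M{\log M}\right)Z^*.$$

For the long list, let $\mu$ be the least power of two that is at least $w$. Round each entry of $T(S)$ up to a multiple of $\mu/M$. The result is a listed template that admits all of $S$ and has weight at most $2\mu\le4w$. Using one such template per optimal line gives $FY\le Z^*$ and $W\le4Z^*$. Hence $30FY+16W\le94Z^*$. □

**Remark 1.** *Theorems 1 and 3 also hold when demands may be split, with each line paced by all products that it makes in positive quantity.*

PROOF: Splitting can only lower the cost in Proposition 1(i), and the proof of Proposition 1(ii) applies as written. Inequality (4) holds with $d(S)$ replaced by the quantity made on the line. In the proof of Theorem 3, assign each product to templates in the proportions in which the optimal design divides its demand. □

## 6 Conclusion

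Assuming H($\gamma$) for some $\gamma>5/6$, the best polynomial-time approximation ratio for multistage multiline design is $M/(\log M)^{\Theta(1)}$. The difficulty differs from that of the single stage problem, because allowing demand splitting does not remove it. It lies in finding large families of products that are slow at the same few stages. The set partitioning relaxation considers all such families and is accurate within a constant factor, but under the same hypothesis it cannot be evaluated efficiently even to a very coarse approximation.

Two gaps remain. The power of $\log M$ is determined only to lie between 1 and $C$, with $C=14$ under the randomized Almost-Exponential Time Hypothesis. Our reduction also takes subexponential time, and we have not derived the result from $\mathrm P\ne\mathrm{NP}$ alone.
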